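# Bursts of n − 1 transmissions are necessary and sufficient for uniformly stable, tuning-free event-triggered gradient estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far event-triggered parameter estimation can go when the excitation constants of the sensor network are unknown. Each sensor decides from its own regressor when to transmit, and a fusion node runs a gradient estimator for $n\ge2$ parameters on the latest noise-free samples. A trigger is called tuning-free if it gives uniform exponential stability for all bounded, Lipschitz, jointly persistently exciting regressors. For every $h>0$ we construct a tuning-free trigger under which each sensor transmits at most $n-1$ times in any half-open interval of length $h$. With two or more sensors this number is optimal. For $n\ge3$, every tuning-free trigger, even a randomized one, transmits $n-1$ times within arbitrarily short intervals on some smooth regressor, and so has no minimum inter-event time.

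## 1. Introduction

Gradient estimators with bounded regressors are uniformly exponentially stable under persistent excitation (PE) (Anderson, 1977; Sastry and Bodson, 1989). In sensor fusion, PE is a property of the whole network. A single sensor cannot observe its level $m$ or its window $T$, and both can change when other sensors join or leave.

The closest work is that of Méndez-Castillo et al. (2026). They apply the send-on-delta principle (Miskowicz, 2006) to each local Gram matrix $C_i^\top C_i$, so that no estimate has to be fed back to the sensors. They prove two guarantees: exponential stability, and a minimum inter-event time for bounded regressors with bounded derivative. Their thresholds, however, are computed from $m$, $T$, the regressor bound, the gain and the network size. A fixed threshold misses weak regressors altogether, while a threshold that decays to zero makes the event rate unbounded on a sinusoid. This raises the question of whether some other local rule can provide both guarantees without tuning.

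Related results do not answer it. The scheme of He et al. (2021) needs no global information and has a vanishing communication rate, but it exchanges estimates and uses decaying step sizes to obtain asymptotic convergence. Chitour et al. (2020) give worst-case rates for gradient flows without sampling. Borgers and Heemels (2014) show that disturbances destroy the minimum inter-event time of several specific control triggers. Baloul et al. (2026) give a rule-independent obstruction to a dwell time, which relies on unbounded generators in infinite dimension. The obstruction found here is finite-dimensional and involves no disturbance. It arises because a sensor does not know what the others measure.

The contributions, all for bounded, Lipschitz, jointly PE regressors, are the following.

- We construct a deterministic local trigger that depends only on the number of parameters $n$ and an arbitrary time $h$. It gives uniform exponential stability for every gain, with at most $n-1$ transmissions per sensor in any half-open interval of length $h$.

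- With at least two sensors and $n\ge3$, we prove that every local trigger that gives uniform exponential stability for all such regressors produces $n-1$ events within arbitrarily short intervals. One random smooth regressor forces this for all triggers, deterministic or randomized. Hence the two guarantees above cannot both hold without tuning.

- We show that any prescribed minimum inter-event time becomes achievable if there is only one sensor, if an upper bound on $T$ is known, or if exponential decay is required only from time zero.

The construction transmits a sample when it is large in a direction where recent samples were small. This kind of test is not new: it underlies data selection in concurrent learning (Chowdhary and Johnson, 2011) and the eluder dimension (Russo and Van Roy, 2013). The new part is a way of running infinitely many such tests within the least possible burst.

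## 2. Problem Statement

Sensor $i\in\{1,\dots,N\}$ measures $y_i(t)=C_i(t)\theta$, where $C_i(t)\in\mathbb R^{p_i\times n}$ and $\theta\in\mathbb R^n$ is unknown. Throughout, $n\ge2$, and $\|\cdot\|$ is the Euclidean or spectral norm.

**Assumption 1.** There exist $b\ge1$ and $c,m,T>0$ such that, for all $i$ and all $s,t\ge0$,
$$
\|C_i(t)\|\le b,\qquad \|C_i(t)-C_i(s)\|\le c|t-s|,\qquad \int_t^{t+T}\sum_{i=1}^N C_i^\top C_i\succeq mI_n .
$$

A family $(C_1,\dots,C_N)$ that satisfies Assumption 1 is called *admissible*.

Sensor $i$ sends $(C_i,y_i)$ at event times $\tau^i_1<\tau^i_2<\cdots$, finitely many in each bounded interval. Let $\tilde C_i(t)$ and $\tilde y_i(t)$ be the last values sent up to and including time $t$, and zero before the first event. Stacking them into $\tilde C$ and $\tilde y$, the estimator of Méndez-Castillo et al. (2026) is
$$
\dot{\hat\theta}=-\gamma\,\tilde C^\top(\tilde C\hat\theta-\tilde y),\qquad\gamma>0. \tag{1}
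$$
The error $\tilde\theta=\hat\theta-\theta$ obeys $\dot{\tilde\theta}=-\gamma\tilde C^\top\tilde C\tilde\theta$. Denote its transition matrix by $\Phi$. Uniform exponential stability means that, for some $\kappa,\alpha>0$,
$$
\|\Phi(t,s)\|\le\kappa e^{-\alpha(t-s)}\qquad\text{for all }t\ge s\ge0. \tag{2}
$$
This is the property that the Lyapunov argument of that paper delivers. It ensures that recovery from a perturbation does not depend on when the perturbation occurs.

A *local rule* determines the events of sensor $i$ in $[0,t]$ from $C_i|_{[0,t]}$ and a random seed $\omega$. The seed is independent of the regressors and may be shared among the sensors. For each fixed regressor the event times are measurable in $\omega$. Memory and computation are unrestricted.

A collection of local rules is *tuning-free* if (2) holds almost surely for every admissible family. The constants in (2) may depend on the family and on $\omega$.

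A rule has *budget* $(B,h)$, with $B\ge1$ an integer, if
$$
\tau^i_{k+B}-\tau^i_k\ge h \tag{3}
$$
whenever both events exist. A budget $(1,h)$ is a minimum inter-event time. The goal is to find the least burst size $B$ that tuning-free rules can have.

## 3. Main results

We first describe the proposed rule for one sensor and omit the sensor index. For each *level* $j=0,1,2,\dots$, set
$$
\phi_j=4^{-2^j},\qquad \psi_j=\phi_j^{2n+2},\qquad L_j=h\phi_j^{-2}.
$$
Thus $\phi_{j+1}=\phi_j^2$ and $L_j=\phi_j^2L_{j+1}$. Let $D=C/\max\{1,\|C\|\}$ be the normalized regressor and $\tilde D$ its held value.

Event $k$ is stored with a level $j_k$, two vectors $a_k,r_k$ and a plane $P_k$. Initially $\tau_0=0$, which is not an event, $a_0=0$, and $P_0$ is any two-dimensional subspace. Given events $1,\dots,k-1$, the following objects are computed for $t\ge\tau_{k-1}$ from these events alone.

- Level $j$ is *open* at $t$ if $t\ge L_j$ and no event of level greater than $j$ lies in $(t-L_j,t]$.
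- $S(t)=\operatorname{span}\{r_q,a_q,\dots,a_{k-1}\}$, where $\tau_q$ is the first event in $(t-h,t]$. If there is no such event, $S(t)=\{0\}$.
- $V_j(t)$ is the set of unit vectors $v\perp S(t)$ with $\|\tilde D(s)v\|\le\psi_j$ for all $s\in[t-L_j,t]$.

**Local event-triggering mechanism:**
$$
\tau_k=\min\{t\ge\tau_{k-1}:\ \|D(t)v\|\ge\phi_j\text{ for some open level }j\text{ and some }v\in V_j(t)\}. \tag{4a}
$$
If the set is empty, there are no further events.

**Information stored by the sensor:** let $(j_k,v_k)$ be the lexicographically first pair that satisfies the condition at $\tau_k$, and put
$$
a_k=\frac{D(\tau_k)^\top D(\tau_k)v_k}{\|D(\tau_k)v_k\|},\qquad
P_k=\begin{cases}\operatorname{span}\{a_{k-1},a_k\}&\text{if }\|a_k\|<2\|a_{k-1}\|,\\ P_{k-1}&\text{otherwise,}\end{cases} \tag{4b}
$$
$$
r_k=\begin{cases}a_{k-1}&\text{if }k\ge2\text{ and }\tau_k-\tau_{k-1}<h,\\ \text{a unit vector of }P_k\text{ orthogonal to }a_k&\text{otherwise.}\end{cases} \tag{4c}
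$$

Higher levels respond to weaker signals and look further back. Orthogonality to $S(t)$ makes the samples in a burst linearly independent. The vector $r_q$ accounts for one direction already covered before the burst, which reduces the burst size from $n$ to $n-1$.

**Theorem 2.** For every $h>0$, the rule (4) is well defined on continuous regressors and has budget $(n-1,h)$. Suppose that all sensors use it and that Assumption 1 holds. Let $\phi$ be the largest $\phi_j$ not exceeding
$$
\varepsilon=\min\Big\{\Big(\frac hT\Big)^{1/4},\ \Big(\frac{m}{(4n+12)Nb^2T}\Big)^{1/2}\Big\},
$$
and define
$$
\eta=\phi^{4n+9},\qquad T'=3h\phi^{-4},\qquad m'=\frac{\eta^2}{4}\min\Big\{h,\frac{\eta}{2c}\Big\}.
$$
Then $\int_t^{t+T'}\tilde C^\top\tilde C\succeq m'I_n$ for all $t\ge0$. For every $\gamma>0$, (2) holds with
$$
\kappa=e^{1/4},\qquad \alpha=\frac{\gamma m'}{T'(1+\gamma Nb^2T')^2}.
$$

The constants $b,c,m,T,N$ enter the guarantee but not the rule. Since $\phi\ge\min\{1/4,\varepsilon^2\}$, for fixed $n$ the rate deteriorates only polynomially in these constants.

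The lower bound needs less than (2). Call an interval *blind* if there is a unit vector $v$ with $\tilde C(t)v=0$ throughout it. On such an interval $\Phi(t,s)v=v$. Hence (2) implies that blind intervals have bounded length.

**Theorem 3.** Let $n\ge3$ and $N\ge2$. There is a random $C^\infty$ row regressor $C^x$, indexed by a sequence $x$ of fair bits and depending only on $n$, with the following properties.

1. Each derivative of $C^x$ is bounded uniformly in $x$, and $C^x$ belongs to an admissible family whose constants depend only on $n$.
2. Consider any local rules such that, for every admissible family, blind intervals almost surely have bounded length. Then, for almost every $x$, the events of sensor 1 with regressor $C^x$ almost surely satisfy
$$
\inf_k\,(\tau^1_{k+n-2}-\tau^1_k)=0. \tag{5}
$$

If $p_i>1$, row regressors are padded with zero rows. Equation (5) contradicts (3) for every $B\le n-2$, even if $h$ is allowed to depend on the regressor and the seed. The two theorems therefore give the exact threshold.

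**Corollary 4.** Let $N\ge2$, $n\ge2$ and $h,\gamma>0$. Tuning-free local rules with budget $(B,h)$ exist if and only if $B\ge n-1$.

A different gain cannot repair a smaller burst, because on a blind interval the held data are the same for $\theta$ and $\theta+v$. Moreover, a disturbance $\epsilon v$ added to (1) makes $v^\top\tilde\theta$ grow linearly there. Arbitrarily long blind intervals thus allow arbitrarily small disturbances to make the error unbounded.

The last result shows that the lower bound needs several sensors, an unknown window and uniformity in time.

**Proposition 5.** For every $h>0$ there are deterministic local rules with budget $(1,h)$ that achieve any one of the following, for all $\gamma>0$:

(a) property (2) for all admissible regressors, when $N=1$;

(b) property (2) for all admissible families with $T\le\overline T$, where $\overline T$ is known;

(c) property (2) restricted to $s=0$, for all admissible families.

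## 4. Convergence analysis

We begin with a standard contraction estimate (cf. Sastry and Bodson, 1989), included to fix the constants.

**Lemma 6.** Suppose that $\|\tilde C\|^2\le Nb^2$ and $\int_s^{s+T'}\tilde C^\top\tilde C\succeq m'I_n$ for some $T',m'>0$. Then
$$
\|\Phi(s+T',s)\|\le\exp\Big(-\frac{\gamma m'}{(1+\gamma Nb^2T')^2}\Big).
$$

*Proof.* Let $E^2=\int_s^{s+T'}\|\tilde C\tilde\theta\|^2$. On this interval, Cauchy–Schwarz gives $\|\tilde\theta(t)-\tilde\theta(s)\|\le\gamma b\sqrt{NT'}\,E$. The triangle inequality in $L^2$ then gives $\sqrt{m'}\,\|\tilde\theta(s)\|\le(1+\gamma Nb^2T')E$. Substitute this into $\|\tilde\theta(s+T')\|^2=\|\tilde\theta(s)\|^2-2\gamma E^2$. ∎

The next lemma turns the trigger condition into quantitative linear independence.

**Lemma 7.** Let $w_1,\dots,w_d$ have norm at most one, let $z_1,\dots,z_d$ be unit vectors, and let $1/4\ge\mu_1\ge\dots\ge\mu_d>0$. Suppose that $|w_l^\top z_l|\ge\mu_l$ for all $l$, and $|w_k^\top z_l|\le\mu_l^{2l}$ for $k<l$. Then, for all real $\xi_1,\dots,\xi_d$,
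$$
\Big\|\sum_{k=1}^d\xi_kw_k\Big\|\ge\mu_d^{2d}\sum_{k=1}^d|\xi_k| .
$$

*Proof.* The case $d=1$ is immediate. For the induction step, put $\mu=\mu_d$, $\sigma=\mu^{2d-2}$, $X=\sum_{k<d}|\xi_k|$ and $W=\|\sum_{k\le d}\xi_kw_k\|$. The induction hypothesis gives $\sigma X\le W+|\xi_d|$. Taking the inner product with $z_d$,
$$
\mu|\xi_d|\le W+\mu^2\sigma X\le W+\mu^2(W+|\xi_d|).
$$
Since $\mu\le1/4$, this yields $|\xi_d|\le3W/(2\mu)$. Therefore
$$
\sigma(X+|\xi_d|)\le W+2|\xi_d|\le(1+3/\mu)W\le\mu^{-2}W. \qquad∎
$$

We will repeatedly use two consequences of (4a) and (4b):
$$
\phi_{j_k}\le a_k^\top v_k\le\|a_k\|\le1,\qquad |a_k^\top u|\le\|D(\tau_k)u\|\quad\text{for all }u\in\mathbb R^n. \tag{6}
$$

**Lemma 8.** For a continuous regressor, the rule (4) is well defined and its event times increase strictly. In addition:

(i) If $\|a_k\|<2\|a_{k-1}\|$, then $\|\xi a_{k-1}+\xi'a_k\|\ge\phi_{j_k}^6(|\xi|+|\xi'|)$ for all real $\xi,\xi'$.

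(ii) If $1\le q\le k$ and $\tau_k-\tau_q<h$, then in the list $r_q,a_q,\dots,a_k$ each $a_l$ is at distance at least $\phi_{j_l}$ from the span of its predecessors.

(iii) The budget $(n-1,h)$ holds. In particular, there is no Zeno behavior.

*Proof.* Fix the first $k-1$ events. On a bounded interval only finitely many levels can be open. The set of open levels and the compact sets $V_j(t)$ are piecewise constant and right-continuous in $t$. Since $D$ is continuous, the minimum in (4a) is attained whenever the set is nonempty. We have $\tau_1\ge L_0>0$. For $k\ge2$, every $v\in V_j(t)$ satisfies $\|D(\tau_{k-1})v\|\le\psi_j<\phi_j$, so $\tau_k>\tau_{k-1}$.

For (i), write $\phi=\phi_{j_k}$. By (6), $\|a_{k-1}\|>\phi/2$ and
$$
|a_{k-1}^\top v_k|\le\psi_{j_k}\le\phi^6\le(\phi/2)^4.
$$
Apply Lemma 7 with $z_1=a_{k-1}/\|a_{k-1}\|$, $z_2=v_k$ and $\mu_1=\mu_2=\phi/2$. This also shows that every $P_k$ has dimension two. Hence $r_k$ exists, and it is nonzero.

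For (ii), first let $l>q$. The space $S$ used at event $l$ is $\operatorname{span}\{r_{q'},a_{q'},\dots,a_{l-1}\}$ for some $q'\le q$. If $q'<q$, then $\tau_q-\tau_{q-1}<h$ and $r_q=a_{q-1}$. In either case $S$ contains $r_q,a_q,\dots,a_{l-1}$. The claim follows from $v_l\perp S$ and (6). If $l=q$, then either $r_q\perp a_q$, or $r_q=a_{q-1}$ belongs to the space $S$ used at event $q$. Again (6) gives the claim.

The $k-q+2$ vectors in (ii) are therefore independent, so $k-q\le n-2$. This proves (iii). ∎

We now show that events of high level are rare.

**Lemma 9.** A half-open interval of length $L_{J+1}$ contains at most $n$ events of level greater than $J$.

*Proof.* Let $k<l$ be two such events. Then $\tau_l-\tau_k<L_{j_l}$. Since level $j_l$ was open at $\tau_l$, we have $j_k\le j_l$. The definition of $V_{j_l}$ and (6) give $|a_k^\top v_l|\le\phi_{j_l}^{2n+2}$. If there were $n+1$ such events, Lemma 7 would make their vectors $a_k$ linearly independent in $\mathbb R^n$. ∎

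The key lemma states that a direction absent from the held data is nearly absent from the true regressor. It makes no excitation assumption.

**Lemma 10.** Let $\phi=\phi_J$ and $\eta=\phi^{4n+9}$. Let $I\subset[0,\infty)$ be a half-open interval of length $L_{J+1}$. If a unit vector $v$ satisfies $\|\tilde D(t)v\|\le\eta$ on $I$, then
$$
\int_I\|D(t)v\|^2\,dt\le(2n+6)\,\phi^2L_{J+1}.
$$

*Proof.* Remove from $I$ the event times of level greater than $J$. By Lemma 9, at most $n+1$ intervals remain. Let $I'$ be one of them. By (6), every event in $I'$ satisfies
$$
\phi\le\|a_k\|\le1,\qquad|a_k^\top v|\le\eta. \tag{7}
$$

Put $K=\log_2(1/\phi)$, an integer, and call the first $K+1$ events of $I'$ *early*. Let $q$ be an event of $I'$ that is not early. By (7), the norm of $a_l$ cannot at least double $K+1$ times in a row within $I'$. Hence the last update of the plane up to event $q$ used two events of $I'$. Lemma 8(i) and (7) give $|u^\top v|\le\phi^{-6}\eta$ for every unit vector $u\in P_q$. Event $q-1$ also lies in $I'$. In both cases of (4c), therefore,
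$$
\phi\le\|r_q\|\le1,\qquad|r_q^\top v|\le\phi^{-6}\eta. \tag{8}
$$

Call $t\in I'$ *exceptional* if it is an event time, lies at most $L_J$ after the left end of $I'$, or lies less than $h$ after an early event. Since $K+1\le\phi^{-2}$, these times have measure at most $L_J+(K+1)h\le2L_J$.

Let $t\in I'$ be nonexceptional. Then $[t-L_J,t]\subset I'$, so level $J$ is open at $t$. Let $\Pi$ be the orthogonal projection onto $S(t)$. We claim that
$$
\|\Pi v\|\le\phi^{-2n-6}\eta=\phi^{2n+3}. \tag{9}
$$
This is trivial if $S(t)=\{0\}$. Otherwise $S(t)$ is generated by a list $r_q,a_q,a_{q+1},\dots$ of at most $n$ vectors, where event $q$ lies in $I'$ and is not early. By Lemma 8(ii) and (8), Lemma 7 applies to this list, with all $\mu_l=\phi$ and with its Gram–Schmidt vectors as the $z_l$. Each unit vector of $S(t)$ is thus a combination of the list whose coefficients have absolute sum at most $\phi^{-2n}$. Now (7) and (8) give (9).

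The unit vector $v'=(v-\Pi v)/\|v-\Pi v\|$ is orthogonal to $S(t)$, and $\|v'-v\|\le2\phi^{2n+3}$. On $[t-L_J,t]$,
$$
\|\tilde Dv'\|\le\eta+2\phi^{2n+3}\le3\phi^{2n+3}\le\psi_J,
$$
so $v'\in V_J(t)$. No event occurs at $t$, and hence $\|D(t)v'\|<\phi$. It follows that $\|D(t)v\|<2\phi$.

At exceptional times we use $\|Dv\|\le1$. The integral is then at most $4\phi^2L_{J+1}+2(n+1)L_J$, which equals the stated bound. ∎

### 4.1 Proof of Theorem 2

Lemma 8 gives well-posedness and the budget. Write $\phi=\phi_J$ and $L=L_{J+1}=h\phi^{-4}\ge T$. Fix a unit vector $v$ and an interval of length $T'=3L$, and let $I$ be its middle third, taken half-open. By Assumption 1 and $\phi\le\varepsilon$,
$$
b^2\sum_i\int_I\|D_iv\|^2\ \ge\ \sum_i\int_I\|C_iv\|^2\ \ge\ \Big\lfloor\frac LT\Big\rfloor m\ >\ \frac{Lm}{2T}\ \ge\ Nb^2(2n+6)\phi^2L .
$$
By Lemma 10, there are a sensor $i$ and a time $t^*\in I$ with $\|\tilde C_i(t^*)v\|\ge\|\tilde D_i(t^*)v\|>\eta$. Let $\tau\le t^*$ be the time at which this sample was sent, and put $\rho=\min\{h,\eta/(2c)\}$.

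If $t^*-\tau\ge\rho$, then $\|\tilde C_iv\|>\eta$ on $[t^*-\rho,t^*]$. Otherwise, consider $[\tau,\tau+\rho]$. Every value held during this interval was sampled in it, so the Lipschitz bound gives $\|\tilde C_iv\|\ge\eta/2$ there. In both cases the interval lies within the chosen interval of length $T'$, and it contributes at least $\rho\eta^2/4=m'$ to $\int\|\tilde Cv\|^2$.

This proves the excitation bound. Since $\|\tilde\theta\|$ is nonincreasing, Lemma 6 gives (2) with $\kappa=e^{\alpha T'}$. Finally, $m'\le Nb^2T'$ implies $\alpha T'\le1/4$. ∎

### 4.2 Proof of Proposition 5

Let $U$ be a countable dense set of unit vectors. Let $(u_\nu,\delta_\nu)_{\nu\ge0}$ list every element of $U\times\{1,\frac12,\frac13,\dots\}$ infinitely often. Write $\nu(k)$ for the exponent of 2 in the integer $k\ge1$, and put $\delta=\sqrt{m/(NT)}$. By Assumption 1, for each unit vector $u$, every closed interval of length $T$ contains a time at which some sensor has $\|C_iu\|\ge\delta$.

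(a) With $\tau_0=0$, let $\tau_k$ be the first $t\ge\tau_{k-1}+h$ such that
$$
\|C_1(t)u_{\nu(k)}\|\ge\frac1{t-\tau_{k-1}}.
$$
Inter-event times then lie between $h$ and $G=\max\{h,1/\delta\}+T$, and $\|C_1(\tau_k)u_{\nu(k)}\|\ge1/G$. Choose $M$ such that $u_0,\dots,u_M$ form a $1/(2bG)$-net of the sphere. Any $2^{M+1}$ consecutive indices realize every value $\nu\le M$. For each unit vector $v$, one of the corresponding samples therefore has $\|C_1(\tau_k)v\|\ge1/(2G)$, and it is held for a time at least $h$. Thus $\tilde C$ is PE, and Lemma 6 applies.

(b), (c) Divide time into frames common to all sensors. Frame $k$ consists of a closed listening period of length $w_{\nu(k)}$, followed by a pause of length $h$. Take $w_\nu=\overline T$ in (b) and $w_\nu=\nu+1$ in (c). Each sensor transmits at the first listening time, if any, at which $\|C_iu_{\nu(k)}\|\ge\delta_{\nu(k)}$. The budget is $(1,h)$.

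Fix a reciprocal integer $\delta'\le\delta$ and a finite $\delta'/(2b)$-net $U'\subset U$. Choose $M\ge1$ such that each pair $(u,\delta')$ with $u\in U'$ occurs at some index $\nu<M$ with $w_\nu\ge T$.

For $q\ge0$, let block $q$ consist of the frames with $2^Mq<k<2^M(q+1)$. All blocks have the same duration and realize every $\nu<M$. As in (a), the integral of $\tilde C^\top\tilde C$ over each block is at least $(h\delta'^2/4)I_n$. By Lemma 6, each block contracts the error by a fixed factor.

The frame between blocks $q-1$ and $q$ has $\nu=M+\nu(q)$. In (b) its duration is constant, which gives (2). In (c), the inequality $\sum_{q\le Q}\nu(q)\le Q$ shows that the first $Q$ blocks end by time $O(Q)$. This gives (2) for $s=0$. ∎

## 5. Lower bound analysis

The idea behind Theorem 3 is a cascade. Two rotating coordinates force a sensor to transmit regularly. Suppose that a third coordinate is active only just after these transmissions. It is then persistently exciting, and the sensor cannot exclude being its only source, so it must regularly transmit twice in quick succession. A fourth coordinate that is active only after such pairs forces triples, and so on.

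To handle all rules with one regressor, we use the familiar fact that random bits imitate any given causal strategy on arbitrarily long stretches.

Partition $[0,\infty)$ into slots $[s_k,s_{k+1})$, $k\ge0$, with lengths $\ell_k\in\{1,\frac12,\frac13,\dots\}$. Choose the lengths so that each value occurs arbitrarily many times in a row. Let $\beta\in C^\infty(\mathbb R)$ be positive on $(0,1)$ and zero elsewhere. For independent fair bits $x_{j,k}$, with $3\le j\le n$ and $k\ge0$, define
$$
f_j(t)=\sum_k x_{j,k}\,e^{-1/\ell_k}\beta\Big(\frac{t-s_k}{\ell_k}\Big),\qquad
C^x(t)=\big(\cos2\pi t,\ \sin2\pi t,\ f_3(t),\dots,f_n(t)\big).
$$
The factor $e^{-1/\ell_k}$ makes each derivative bounded uniformly in $x$.

We pair $C^x$ with countably many regressors for sensor 2. Let $\beta_l$ be the 1-periodic function equal to $\beta(nt-l+1)$ on $[0,1]$. At most one of $\beta_1,\dots,\beta_n$ is nonzero at any time. Let $\chi$ be smooth, equal to 1 on $(-\infty,\frac12]$ and to 0 on $[1,\infty)$. For $3\le j\le n$ and integers $g\ge1$, put
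$$
R^0=\sum_{l\ge3}\beta_le_l^\top,\qquad
R^{j,g}(t)=\sum_{l\ne j}\beta_l(t)e_l^\top+\chi\Big(g\int_{t-g}^tf_j^2\Big)\beta_j(t)e_j^\top ,
$$
where $e_1,\dots,e_n$ is the standard basis. Thus $R^{j,g}$ supplies coordinate $j$ only when $C^x$ has recently supplied little of it.

**Lemma 11.** For all $x,j,g$, the families $(C^x,R^0)$, $(e_j^\top,R^{j,g})$ and $(C^x,R^{j,g})$, completed by zero regressors, are admissible.

*Proof.* Boundedness and Lipschitz continuity are clear. For the first family, let $W$ be any window of length 1 and let $v'$ be the component of $v$ in $\operatorname{span}\{e_1,e_2\}$. For the other two, let $W$ have length $g+1$ and let $v'$ be the component of $v$ along $e_j$. Write $v''=v-v'$, let $\lambda=\int_0^1\beta_1^2$, and let $C$ be the stacked regressor. Sensor 2 alone gives $\int_W\|Cv\|^2\ge\lambda\|v''\|^2$.

We also have $\int_W\|Cv'\|^2\ge\mu\|v'\|^2$ for a constant $\mu>0$. For the first two families, take $\mu=1/2$. For the third, either the factor $\chi$ equals 1 throughout the last unit of $W$, or $\int_Wf_j^2>1/(2g)$. Hence $\mu=\min\{\lambda,1/(2g)\}$ works.

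With $E^2=\int_W\|Cv\|^2$, it follows that
$$
\sqrt\lambda\,\|v''\|\le E,\qquad \sqrt\mu\,\|v'\|\le E+\sqrt{|W|}\,\sup_t\|C(t)\|\,\|v''\|.
$$
So $\|v\|$ is at most a constant times $E$, uniformly in $W$ and $x$. ∎

Now fix local rules as in Theorem 3, and drive sensor 1 by $C^x$. Call each of its events a *2-hit*. For $j\ge3$, call an event $\tau$ a *$j$-hit* if $f_j(\tau)\ne0$. Slot $k\ge1$ is *matched* if, for every $j\ge3$,
$$
x_{j,k}=1\quad\Longleftrightarrow\quad\text{slot }k-1\text{ contains a }(j-1)\text{-hit}. \tag{10}
$$
An *$\ell$-run* is a union of consecutive matched slots of length $\ell$.

**Lemma 12.** For almost every $x$, almost surely in $\omega$, there are arbitrarily long $\ell$-runs for every $\ell\in\{1,\frac12,\dots\}$.

*Proof.* Fix $\omega$. By causality, the right side of (10) is determined by the bits of the slots before $k$. Given those bits, slot $k$ is matched with probability $2^{2-n}$. The matching indicators are therefore independent and identically distributed.

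For each $\ell$ and $Q$ there are infinitely many disjoint groups of $Q$ consecutive slots of length $\ell$. Almost surely one of them is entirely matched. Each indicator depends on finitely many bits and is measurable in $\omega$, so Fubini's theorem gives the statement. ∎

Fix such an $x$. For almost every $\omega$, the conclusion of Lemma 12 holds and each of the countably many families in Lemma 11 has blind intervals of bounded length. Fix such an $\omega$. By locality, a sensor has the same events in any two families in which it has the same regressor.

**Lemma 13.** For each $\ell$ and each $j\in\{2,\dots,n\}$, there is $G_j<\infty$ such that every closed interval of length $G_j$ inside an $\ell$-run contains a $j$-hit.

*Proof.* We use induction on $j$. For $j=2$, consider the family $(C^x,R^0)$. On an interval without events of sensor 1, its held row is constant and annihilates some unit vector of $\operatorname{span}\{e_1,e_2\}$. Every value of $R^0$ annihilates this vector too. The interval is blind, so its length is bounded. This gives $G_2$.

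Assume the claim for $j-1$. A closed interval of length $G_{j-1}+2\ell$ inside an $\ell$-run contains a $(j-1)$-hit together with the whole of the next slot. By (10), it contains a full pulse of $f_j$. Choose an integer $g\ge G_{j-1}+2\ell$ with $g\,\ell e^{-2/\ell}\int\beta^2\ge1$. Then
$$
R^{j,g}(t)e_j=0\quad\text{whenever }[t-g,t]\text{ lies in an }\ell\text{-run}. \tag{11}
$$

Next consider the family $(e_j^\top,R^{j,g})$. On an interval without events of sensor 2, all held rows lie in a fixed subspace of dimension at most $2<n$, so the interval is blind. Hence there is $G'<\infty$ such that sensor 2, driven by $R^{j,g}$, transmits in every closed interval of length $G'$.

Finally consider the family $(C^x,R^{j,g})$. Let $[s,s']$ be an interval inside an $\ell$-run that contains no $j$-hit. By (11), $\tilde C_2e_j=0$ on $[s+g+G',s']$. By the case $j=2$ and the absence of $j$-hits, $\tilde C_1e_j=0$ on $[s+G_2,s']$. The interval $[s+g+G'+G_2,\,s']$, if nonempty, is therefore blind for this family. This bounds $s'-s$ independently of the run, and gives $G_j$. ∎

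### 5.1 Proof of Theorem 3

Part 1 follows from the construction of $C^x$ and the first family in Lemma 11.

For part 2, fix $\ell$. By Lemmas 12 and 13, some $\ell$-run contains an $n$-hit in a slot $k$ that is preceded by at least $n$ slots of the same run. Then $x_{n,k}=1$, so by (10) slot $k-1$ contains an $(n-1)$-hit. Repeating this step, slot $k-(n-j)$ contains a $j$-hit for each $j=n,\dots,2$.

Sensor 1 thus has $n-1$ distinct events in an interval of length $(n-1)\ell$. Letting $\ell\to0$ proves (5). ∎

## 6. Numerical example

The following case can be computed by hand. Let $n=2$, $N=1$, $h=1$ and $C(t)=\frac12(\cos2\pi t,\sin2\pi t)$. Sampling with period $h$ returns the same row forever. Send-on-delta on $C^\top C$ with a threshold above $1/4$ never fires after its initial transmission. In both cases one component of the error never decays.

Under (4), level 0 opens at $L_0=16$, and $\tau_1=16$. When only one sample is in memory and $S(t)=\{0\}$, the set $V_0$ consists of the directions within the angle $\arcsin 2^{-11}$ of the normal to that sample. The trigger fires once the regressor has advanced beyond the sample by the fraction
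$$
\sigma=\frac1{12}-\frac{\arcsin2^{-11}}{2\pi}\approx0.0833
$$
of a turn. When two consecutive samples are in memory, $V_j$ is empty, so higher levels never fire. Hence
$$
\tau_2=17+\sigma,\qquad\tau_{k+1}=\tau_k+16+\sigma\quad(k\ge2).
$$
Successive samples differ by about $30^\circ$, and the held regressor is PE.

For the network simulated by Méndez-Castillo et al. (2026), with $N=3$ and $n=5$, Corollary 4 says that a tuning-free design needs bursts of exactly four transmissions. With their values $T=5$, $b=6.82$, $m=19$, and with $h=1$, Theorem 2 gives $\phi=2^{-8}$ and $T'=3\cdot2^{32}$. These worst-case constants certify stability, but they are far too conservative to predict performance.

## 7. Conclusion

With several sensors, no feedback and unknown excitation constants, uniform exponential stability of the sample-and-hold gradient estimator can be obtained at an arbitrarily low transmission rate. It requires bursts of $n-1$ transmissions, and randomization does not reduce this number. For three or more parameters, a local trigger that offers both a minimum inter-event time and uniform stability must therefore rely on prior information about the regressors. An upper bound on the excitation window is enough.

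The rule that attains the threshold stores its past samples, and its guaranteed rate is poor. The best rate at the optimal burst size, and whether bounded memory suffices, remain open.
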